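# Least-Squares Conditional Density Estimation beyond the Donsker Regime via Equivalent Norms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Least-squares conditional density estimation (LS-CDE) minimizes an empirical squared error under a regularizer. It is known to converge at essentially the minimax rate $n^{-1/(2+\gamma)}$ when the bracketing entropy exponent $\gamma$ of the model is below 2. In this paper, we treat every $\gamma>2$, assuming that the regularizer is a norm that dominates the supremum norm and the $L_1$-norm in the output. We keep the model and the criterion, pass to a norm that is equivalent within a factor of four, and tune by a norm constraint. When the model contains the truth, one such norm, built from the brackets and independent of the sample and its size, gives the minimax rate up to a logarithmic factor. Another, built from the observed inputs, gives it with no logarithm and no knowledge of the input distribution. The change of norm cannot be omitted in general: in one fixed model, the original norm gives an error of order at least $n^{-1/(2\gamma)}$ for every regularization parameter. Our general constructions have exponential size. We show that, in the worst case, no procedure making at most $\exp(\sqrt n/\log n)$ calls to a convex solver for the original norm improves on the order $n^{-1/(2\gamma)}$.

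**Keywords**

Conditional density estimation, bracketing entropy, non-Donsker models, renorming, oracle complexity

## 1 Introduction

A conditional density describes features of an input-output relation that a conditional mean misses, such as several modes or input-dependent spread. Sugiyama, Takeuchi, Suzuki, Kanamori, Hachiya, and Okanohara [20] proposed to estimate it directly by regularized least squares. In this paper, we ask how fast their method, LS-CDE, can converge when the model is very large.

The main theorem of [20] assumes that the bracketing entropy of the model at precision $\delta$ is $\mathcal O(\delta^{-\gamma})$ with $\gamma<2$. It gives the $L_2$-error $\mathcal O_p(\lambda_n^{1/2})$ whenever the regularization parameter satisfies $\lambda_n\to0$ and $\lambda_n n^{2/(2+\gamma)}\to\infty$. For functions of $d$ variables with smoothness $s$, we have $\gamma=d/s$. Thus even twice differentiable functions of five variables are excluded.

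When $\gamma>2$, the classical guarantee for minimizing an empirical criterion over a whole model is only $n^{-1/(2\gamma)}$, and this exponent is attained in examples [3]. The rate $n^{-1/(2+\gamma)}$ is usually recovered by leaving this approach for sieves, tests, or aggregation [1, 2, 4, 18, 21]. Minimization over the whole model has been shown to be nearly optimal for certain specially structured classes [11, 13], but those arguments do not apply to a general normed model.

We show that LS-CDE over the whole model reaches the exponent $1/(2+\gamma)$ for every $\gamma>2$, once its regularizer is replaced by an equivalent one. We assume that the regularizer is a norm and impose the boundedness and bracketing conditions of [20]. The amount of regularization is set by a norm constraint. The new norm can be fixed for all sample sizes at the price of a logarithmic factor, or built from the observed inputs at no such price. We also prove that the original norm can be polynomially worse under every tuning, and that polynomially many calls to a solver for it do not help in the worst case.

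Section 2 constructs the norms and proves the convergence rates. Section 3 relates the results to earlier work. Section 4 gives the two lower bounds, and Section 5 concludes.

## 2 A New Regularizer for LS-CDE

In this section, we state the problem, construct the new norms, and analyze the resulting estimators.

### 2.1 Problem Formulation

Let $\mathcal D_{\mathrm X}\subset\mathbb R^{d_{\mathrm X}}$ and $\mathcal D_{\mathrm Y}\subset\mathbb R^{d_{\mathrm Y}}$ be the input and output domains. We observe i.i.d. pairs $(x_i,y_i)$, $i=1,\dots,n$. The input distribution is $P$, and the conditional density is $r(x,y)=p(y|x)$. Put

$$
\|g\|_P^2:=\iint g(x,y)^2\,\mathrm dy\,\mathrm dP(x),\qquad
\|g\|_n^2:=\frac1n\sum_{i=1}^n\int g(x_i,y)^2\,\mathrm dy .
$$

The estimator analyzed in [20] minimizes $\widehat J(g)+\lambda R(g)^2$ over a model $\mathcal G$, where

$$
\widehat J(g):=\frac12\|g\|_n^2-\frac1n\sum_{i=1}^n g(x_i,y_i).
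$$

We make the following assumptions.

**(A1)** $\mathcal G$ is a linear space of measurable functions, and $R$ is a norm on it with
$$
\max\Big\{\sup_{x,y}|g(x,y)|,\ \sup_x\int|g(x,y)|\,\mathrm dy\Big\}\le R(g).
$$

**(A2)** There are $A\ge1$, $\gamma>0$, and a family $\mathcal P$ of input distributions with the following property. For each $\delta\in(0,1]$, the ball $K:=\{g\in\mathcal G\mid R(g)\le1\}$ is covered by at most $\exp(A\delta^{-\gamma})$ brackets $\{g\mid l\le g\le u\}$ such that $\|u-l\|_P\le\delta$ for all $P\in\mathcal P$.

For $\mathcal P=\{P\}$, (A2) is the entropy condition of [20] without the restriction $\gamma<2$. On a cube of dimension $d=d_{\mathrm X}+d_{\mathrm Y}$, balls of the Hölder space $C^s$ and of the Sobolev space $W^s_q$ with $sq>d$ have supremum-norm entropy $\mathcal O(\delta^{-d/s})$ [5, 12]. They therefore satisfy (A2) with $\gamma=d/s$ and with $\mathcal P$ the set of all input distributions.

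For $n\ge A$, define $\epsilon$, the integer $L\ge1$, and $H_j$ by

$$
\epsilon:=(A/n)^{1/(2+\gamma)},\qquad 2^{-L}<\epsilon\le2^{1-L},\qquad H_j:=A2^{j\gamma}.
$$

Then $H_L\le2^\gamma n\epsilon^2$. Unless stated otherwise, $C$ denotes a constant that depends only on $\gamma$ and may change between lines. Data-dependent choices are assumed to be measurable.

### 2.2 Two Equivalent Norms

Write $\operatorname{aco}(F)$ for the set of finite sums $\sum_k a_kf_k$ with $f_k\in F$ and $\sum_k|a_k|\le1$. The *gauge* of a symmetric convex set $S$ is the function $g\mapsto\inf\{t>0\mid g\in tS\}$.

For $j\ge1$, take the brackets of (A2) at precision $2^{-j}$, and choose one element of $K$ from each bracket that meets $K$. Let $N_j$ be the set of these representatives, so that $|N_j|\le e^{H_j}$. For $f\in K$, let $\pi_jf\in N_j$ be the representative of a bracket containing $f$. Put $\pi_0f:=0$. Then

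$$
\|f-\pi_jf\|_P\le2^{-j}\qquad(f\in K,\ j\ge0,\ P\in\mathcal P). \tag{1}
$$

We call $f-\pi_jf$ a *tail of index $j$*.

**A fixed norm.** Choose weights $c_j>0$ with $\sum_{j\ge1}c_j\le1$, and set

$$
\begin{aligned}
U&:=\operatorname{aco}\{f-\pi_if\mid f\in K,\ i\ge0\},\\
V_j&:=\operatorname{aco}\{f-\pi_if\mid f\in N_j,\ 0\le i<j\},\\
S_{\rm fix}&:=U+\sum_{j\ge1}c_jV_j ,
\end{aligned}
$$

where only finitely many terms of each sum are non-zero. Tails of index 0 show that $K\subset U$ and $N_j\subset V_j$. Every tail lies in $2K$, so $K\subset S_{\rm fix}\subset4K$.

Let $R_{\rm fix}$ be the gauge of $S_{\rm fix}$. It depends on the brackets, and hence on $\mathcal P$, but not on $n$, $r$, or the sample.

**An empirical norm.** For a finite non-empty $N\subset K$, let
$$
\delta_N:=\sup_{f\in K}\min_{f'\in N}\|f-f'\|_n .
$$
Among the sets with $|N|\le e^{H_L}$, choose one for which $\delta_N$ is within $\epsilon$ of the infimum. Set

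$$
S_{\rm emp}:=\operatorname{aco}(N)+\{f\in2K\mid\|f\|_n\le\delta_N\}.
$$

Then $K\subset S_{\rm emp}\subset3K$. Let $R_{\rm emp}$ be its gauge. It uses only $R$, $A$, $\gamma$, and the observed inputs, so neither $P$ nor the brackets need to be known.

Both gauges are norms on all of $\mathcal G$, and both lie between $R/4$ and $R$.

### 2.3 Least Squares with the New Norms

Let $\widetilde R$ be either norm and let $T>0$. Our estimator is any $\widehat r\in\mathcal G$ such that

$$
\widetilde R(\widehat r)\le T,\qquad
\widehat J(\widehat r)\le\inf_{\widetilde R(g)\le T}\widehat J(g)+T^2\epsilon^2. \tag{2}
$$

The tolerance guarantees that a solution exists. The underlying problem is convex and $g=0$ is strictly feasible, so it has a Lagrange multiplier $\lambda\ge0$. Hence $\widehat r$ minimizes $\widehat J+\lambda\widetilde R^2$ over $\mathcal G$ to the same tolerance. In other words, (2) is LS-CDE with an equivalent norm and a data-dependent regularization parameter.

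### 2.4 Convergence Analysis

For $\gamma>2$, least squares can gain a great deal by fitting noise at very fine scales. Such components may have a small $L_2$-norm and still do harm, because they use up the norm budget needed for the signal. The sets of Section 2.2 reserve a separate budget for the signal. We can then compare $\widehat r$ with a function that has the correct coarse part and *the same fine part as $\widehat r$*, so that the gain from fitting noise cancels.

**Theorem 1** *Assume (A1) and (A2) with $\gamma>2$, and let $P\in\mathcal P$ and $n\ge A$. Let $r$ be a bounded conditional density, not necessarily in $\mathcal G$, and fix $T\ge\max\{1,\sup r\}$. Let $(\widetilde R,c)$ be $(R_{\rm fix},c_L)$ or $(R_{\rm emp},1)$. Then every solution of (2) satisfies*

$$
\mathbb E\|\widehat r-r\|_P^2\le C\Big\{\inf_{R(g)\le cT}\|g-r\|_P^2+T^2(A/n)^{2/(2+\gamma)}\Big\}.
$$

**Corollary 1** *Assume (A1) and (A2) with $\gamma>2$, and let $P\in\mathcal P$ and $r\in\mathcal G$.*

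*(a) With $R_{\rm emp}$, $n\ge A$, and $T\ge\max\{1,R(r)\}$, we have $\mathbb E\|\widehat r-r\|_P^2\le CT^2(A/n)^{2/(2+\gamma)}$. In particular, any sequence $T=T_n\to\infty$ gives*
$$
\|\widehat r-r\|_P=\mathcal O_p\big(T_n\,n^{-1/(2+\gamma)}\big).
$$

*(b) Fix $a>0$. With $R_{\rm fix}$, $c_j\propto j^{-1-a/2}$, and $T=(\log n)^{1+a}$, we have*
$$
\|\widehat r-r\|_P=\mathcal O_p\big((\log n)^{1+a}\,n^{-1/(2+\gamma)}\big).
$$

The corollary follows by taking $g=r$. In (b), this is allowed for large $n$ because $L=\mathcal O(\log n)$ and thus $c_LT\to\infty$.

Part (a) gives, for $\gamma>2$, the rates that [20] obtains for $\gamma<2$. No estimator can improve on $n^{-1/(2+\gamma)}$ uniformly under our assumptions, since this is the minimax rate for densities on $[0,1]$ with Hölder smoothness $1/\gamma$ [21].

We prove Theorem 1 through three lemmas. The first holds for every $\gamma>0$.

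**Lemma 1** *There is a random variable $\zeta\ge\epsilon$, depending only on the inputs, such that $\mathbb E\zeta^2\le C\epsilon^2$ and*

$$
\|f-\pi_jf\|_n\le2^{1-j}+\zeta\qquad(f\in K,\ 0\le j\le L), \tag{3}
$$
$$
\|g\|_P\le2\|g\|_n+4\zeta R(g),\qquad\|g\|_n\le2\|g\|_P+4\zeta R(g)\qquad(g\in\mathcal G). \tag{4}
$$

*Proof.* Let $\mathcal W$ consist of the following functions of $x$: $\min\{4,\int(u-l)^2\mathrm dy\}$ for each bracket at the levels $1,\dots,L$, and $\int f^2\mathrm dy$ for each $f\in N_L$. They take values in $[0,4]$, and $|\mathcal W|\le(L+1)e^{H_L}$. Write $Pw$ and $P_nw$ for the mean and the sample mean of $w$, and define $\eta\ge0$ by

$$
\eta^2:=\max_{w\in\mathcal W}\max\{0,\ P_nw-2Pw,\ Pw-2P_nw\}.
$$

On $[0,1]$ we have $e^t\le1+2t$ and $e^{-t}\le1-t/2$. Applying these to $w/8$ and $w/4$, respectively, gives

$$
\mathbb E\,e^{n(P_nw-2Pw)/8}\le1,\qquad\mathbb E\,e^{n(Pw-2P_nw)/8}\le1 .
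$$

By Jensen's inequality, $\mathbb E\eta^2\le8\log(1+2|\mathcal W|)/n\le C\epsilon^2$. Put $\zeta:=\epsilon+\eta$.

For $j\ge1$, the functions $f$ and $\pi_jf$ share a bracket, and $\int(f-\pi_jf)^2\mathrm dy\le4$ by (A1). Hence $\|f-\pi_jf\|_n^2\le2\cdot4^{-j}+\eta^2$. For $j=0$, (A1) gives $\|f\|_n\le1$. This proves (3).

For $f\in K$, we further have

$$
\begin{aligned}
\|f\|_P&\le\sqrt2\,\|\pi_Lf\|_n+\eta+\epsilon\le\sqrt2\,(\|f\|_n+2\epsilon+\eta)+\zeta,\\
\|f\|_n&\le\sqrt2\,\|\pi_Lf\|_P+2\eta+2\epsilon\le\sqrt2\,(\|f\|_P+\epsilon)+2\zeta .
\end{aligned}
$$

Now (4) follows by homogeneity. ∎

Define the linear noise functional

$$
\xi(g):=\frac1n\sum_{i=1}^n\Big\{g(x_i,y_i)-\int g(x_i,y)\,r(x_i,y)\,\mathrm dy\Big\}.
$$

Expanding the squares shows that, for all $h,h^\circ\in\mathcal G$,

$$
\tfrac12\|h-r\|_n^2=\widehat J(h)-\widehat J(h^\circ)+\tfrac12\|h^\circ-r\|_n^2+\xi(h-h^\circ). \tag{5}
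$$

**Lemma 2** *Under the assumptions of Theorem 1, let $N\subset K$ depend only on the inputs and satisfy $|N|\le Le^{H_L}$. Then $\mathbb E\max_{f\in N}|\xi(f)|\le C\sqrt T\epsilon^2$.*

*Proof.* Condition on the inputs. For $g\in2K$, the variable $\xi(g)$ is an average of independent centered terms bounded by 4. Their average variance is at most $T\|g\|_n^2$. The maximal form of Bernstein's inequality [6, Chapter 2] therefore gives, for finite $F\subset2K$,

$$
\mathbb E\Big[\max_{g\in F}|\xi(g)|\ \Big|\ x_1,\dots,x_n\Big]
\le C\Big\{\sqrt T\max_{g\in F}\|g\|_n\sqrt{\frac{\log(2|F|)}n}+\frac{\log(2|F|)}n\Big\}.
$$

Write each $f\in N$ as $\sum_{j=1}^L(\pi_jf-\pi_{j-1}f)+(f-\pi_Lf)$. The $j$-th increment takes at most $e^{2H_j}$ values, and the remainder takes at most $|N|$ values. By (3), the conditional expectation of $\max_{f\in N}|\xi(f)|$ is at most

$$
C\sum_{j=1}^L\Big\{\sqrt T\,(2^{-j}+\zeta)\sqrt{H_j/n}+H_j/n\Big\}.
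$$

Since $\gamma>2$, the sequences $2^{-j}\sqrt{H_j}$, $\sqrt{H_j}$, and $H_j$ all increase geometrically. The sum is thus at most $C\sqrt T(\epsilon^2+\zeta\epsilon)$. Taking the expectation and using Lemma 1 completes the proof. ∎

The next lemma is the key property of the new norms. Let $S$ denote $S_{\rm fix}$ or $S_{\rm emp}$, with $c$ as in Theorem 1.

**Lemma 3** *There is a set $N\subset K$, depending only on the inputs and with $|N|\le Le^{H_L}$, for which the following holds. For all $f\in S$ and $g\in cK$, there is $f^\circ\in S$ with*
$$
f-f^\circ\in5\operatorname{aco}(N),\qquad\|f^\circ-g\|_n\le26\zeta .
$$

*Proof.* For $S_{\rm emp}$, use the set $N$ in its definition. Since $N_L$ is a competitor in the choice of $N$, (3) gives $\delta_N\le3\epsilon+\zeta\le4\zeta$. Write $f=f_1+f_2$ with $f_1\in\operatorname{aco}(N)$, $f_2\in2K$, and $\|f_2\|_n\le\delta_N$. Choose $g'\in N$ with $\|g-g'\|_n\le\delta_N$. Then $f^\circ:=g'+f_2$ has the required properties.

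For $S_{\rm fix}$, put $N:=N_1\cup\dots\cup N_L$. Write $f=u+\sum_jc_jv_j$ with $u\in U$ and $v_j\in V_j$, and expand each term into tails. The absolute values of all coefficients sum to at most 2. Keep the coefficients and modify the tails as follows.

- In $v_j$ with $j\le L$, replace every tail by zero.
- In $u$, and in $v_j$ with $j>L$, replace each tail $\varphi-\pi_i\varphi$ with $i<L$ by $\varphi-\pi_L\varphi$. The new tail is again a generator of $U$ or $V_j$, respectively.

Call the result $f'$, so that $f'\in U+\sum_{j>L}c_jV_j$. Each tail has changed by an element of $2\operatorname{aco}(N)$, which gives $f-f'\in4\operatorname{aco}(N)$. Each remaining tail has index at least $L$, so $\|f'\|_P\le2\epsilon$ by (1).

The summand $c_LV_L$ is now unused. Since $N_L\subset V_L$, the function
$$
f^\circ:=f'+c_L\,\pi_L(g/c_L)
$$
belongs to $S_{\rm fix}$. It satisfies $f-f^\circ\in5\operatorname{aco}(N)$, $\|f^\circ-g\|_P\le3\epsilon$, and $R(f^\circ-g)\le5$. By (4), $\|f^\circ-g\|_n\le6\epsilon+20\zeta\le26\zeta$. ∎

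*Proof of Theorem 1.* Fix a non-random $g$ with $R(g)\le cT$. Let $W:=\max_{f\in N}|\xi(f)|$, with $N$ from Lemma 3. For $h\in TS$, apply that lemma to $h/T$ and $g/T$. It yields $h^\circ\in TS$ with

$$
\|h^\circ-g\|_n\le26T\zeta,\qquad\xi(h-h^\circ)\le5TW .
$$

Let $\Delta(h):=\widehat J(h)-\inf_{\widetilde R\le T}\widehat J$. Since $h^\circ$ is feasible, (5) gives

$$
\|h-r\|_n^2\le2\Delta(h)+(\|g-r\|_n+26T\zeta)^2+10TW .
$$

Since $R(h-g)\le5T$, (4) gives
$$
\|h-r\|_P\le2\|h-r\|_n+2\|g-r\|_n+20T\zeta+\|g-r\|_P .
$$
Combining the two inequalities, we obtain

$$
\|h-r\|_P^2\le C\big\{\Delta(h)+\|g-r\|_P^2+\|g-r\|_n^2+T^2\zeta^2+TW\big\} \tag{6}
$$

simultaneously for all $h\in TS$.

If $\widetilde R(h)\le T$, then $\theta h\in TS$ for all $\theta\in(0,1)$. Letting $\theta\to1$ extends (6) to such $h$, and in particular to $\widehat r$. Finally, take expectations and use $\Delta(\widehat r)\le T^2\epsilon^2$, the identity $\mathbb E\|g-r\|_n^2=\|g-r\|_P^2$, and Lemmas 1 and 2. ∎

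The condition $\gamma>2$ was used only for the geometric sum in Lemma 2. For $\gamma=2$, the same proof gives Theorem 1 with its second term multiplied by $L=\mathcal O(\log n)$. For $\gamma<2$, the norm $4R_{\rm fix}$ satisfies the assumptions of [20].

If $K$ is compact in the supremum norm and $\mathcal D_{\mathrm Y}$ has finite volume, we may replace $S$ by its closure in that norm. Then (6) extends by continuity, and exact minimizers exist.

### 2.5 Norm Design for Hölder Spaces

For Hölder spaces, an explicit fixed norm removes the logarithm. Let $\mathcal D_{\mathrm X}\times\mathcal D_{\mathrm Y}=[0,1]^d$, and let $s>0$ be a non-integer. Let $E_j$ be the space of $2\pi$-periodic trigonometric polynomials of degree at most $2^j$ in each variable. Let $S_{\rm H}$ consist of the restrictions to the cube of the series

$$
\sum_{j\ge0}f_j,\qquad f_j\in E_j,\quad\sup_{\mathbb R^d}|f_j|\le2^{-js}.
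$$

This set is compact in the supremum norm. Its gauge $R_{\rm H}$ is equivalent to the usual norm of $C^s([0,1]^d)$, by the Jackson–Bernstein representation and the extension theorem for Hölder functions [17].

**Theorem 2** *In this setting, let $P$ be any input distribution, let $r\in C^s([0,1]^d)$, and let $T\ge\max\{1,R_{\rm H}(r)\}$. Every minimizer $\widehat r$ of $\widehat J$ over $\{R_{\rm H}\le T\}$ satisfies*
$$
\mathbb E\|\widehat r-r\|_P^2\le C_{s,d}\,T^2n^{-2s/(2s+d)}.
$$

*Proof.* In this proof, constants depend on $s$ and $d$. Choose $k\ge0$ with $2^k\asymp n^{1/(2s+d)}$. Write $\widehat r=T\sum_jf_j$ and $r=T\sum_jg_j$ as above, and put

$$
h^\circ:=T\sum_{j\le k}g_j+T\sum_{j>k}f_j .
$$

Then $h^\circ$ is feasible, $\widehat r-h^\circ\in E_k$, and $b:=\|h^\circ-r\|_n\le CT2^{-ks}$.

By continuity, $\xi$ vanishes on the elements of $E_k$ with $\|\cdot\|_n=0$. Take a $\|\cdot\|_n$-orthonormal basis $(e_l)$ of $E_k$ modulo these elements, and put $Z:=(\sum_l\xi(e_l)^2)^{1/2}$. Then $\mathbb EZ^2\le(\sup r)\dim E_k/n\le CT2^{kd}/n$. By (5) and the Cauchy–Schwarz inequality,

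$$
\|\widehat r-r\|_n^2\le b^2+2Z(\|\widehat r-r\|_n+b),
$$

so $\|\widehat r-r\|_n\le b+2Z$. Applying Lemma 1 to the Hölder norm, with $\gamma=d/s$, gives the claim for $n\ge A$. For $n<A$, it follows from $|\widehat r-r|\le CT$. ∎

## 3 Discussions

In this section, we compare our results with existing approaches and credit the ideas that we use.

### 3.1 Minimization over the Whole Model

Birgé and Massart [3] obtained the exponent $1/(2\gamma)$ for minimum contrast estimators when $\gamma>2$, with examples of suboptimality. Han [11] and Kur, Dagan, and Rakhlin [13] found large structured classes on which such estimators are optimal up to logarithms. For regression over convex classes, Kur, Putterman, and Rakhlin [14] showed under mild conditions that suboptimality must come from bias.

These results concern a given constraint set. To our knowledge, it has not been shown before that every normed model satisfying (A1) and (A2) has an equivalent norm under which least squares attains the exponent $1/(2+\gamma)$.

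### 3.2 Sieves and Aggregation

The value $n^{-1/(2+\gamma)}$ is not new as a minimax rate. Sieves, tests, and aggregation attain it for densities [2, 4, 19, 21] and for regression [18]. Bilodeau, Foster, and Roy [1] give the corresponding result, up to logarithms, for conditional densities under the Kullback–Leibler loss.

Our finite nets come from this literature, and Lemmas 1 and 2 use its standard tools. The new step is Lemma 3. It lets us keep every function of the model, with its norm changed by at most a factor of four. With $R_{\rm fix}$, no resolution level is selected, since $L$ appears only in the analysis.

### 3.3 Kernel Methods and Benign Overfitting

Germain [9] derives rates for regularized conditional density estimators in reproducing kernel Hilbert spaces under source conditions. We need no Hilbertian regularizer, but we also obtain no closed-form solution.

The idea that a small, rough component can absorb noise harmlessly is familiar from benign overfitting. Haas et al. [10] use it in kernel regression, by adding a sample-size-dependent spiky kernel to a smooth one. Our set $U$ is related in spirit to van Dulst's renorming by tails of expansions [8], with nets in place of a basis.

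## 4 Limits of the Original Norm

In this section, we show that the change of norm is necessary in general and can be computationally expensive. We take $\mathcal D_{\mathrm Y}=[0,1)$ and any fixed input distribution $P$. All model functions depend on $y$ only, so $\|\cdot\|_n=\|\cdot\|_P$ on the model. The *Haar function* of an interval equals $1$ on its left half, $-1$ on its right half, and $0$ elsewhere.

### 4.1 An Illustrative Example

The following example is in the spirit of [3]. It uses a single norm and a single truth, and it covers all regularization parameters at once.

**Theorem 3** *For every $\gamma>2$, there are a model satisfying (A1) and (A2) for all input distributions, a conditional density $r$ with $R(r)=2$, and $c_\gamma>0$ such that the following holds with probability tending to one. Every minimizer $\widehat r$ of $\widehat J+\lambda R^2$, for any $\lambda\ge0$, and every minimizer of $\widehat J$ over $\{R\le T\}$, for any $T>0$, satisfies*
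$$
\|\widehat r-r\|_P\ge c_\gamma\,n^{-1/(2\gamma)}.
$$

*Proof.* For $m\ge1$, divide $[0,1/2)$ into $2^m$ equal cells with Haar functions $\psi_{m,i}$, and put $\phi_m(y):=\sum_i\psi_{m,i}(y-1/2)$. These functions and the constant function are mutually orthogonal. Let $t_m:=2^{-m/(2\gamma)}$ and $\kappa:=(2\sum_mt_m)^{-1}$. The model consists of the functions

$$
g=a+\kappa\sum_{m\ge1}\Big(t_m\alpha_m\phi_m+t_m^2\sum_ib_{m,i}\psi_{m,i}\Big)
$$

for which $R(g):=|a|+\sup_m(|\alpha_m|+\max_i|b_{m,i}|)$ is finite. Then (A1) holds, and $r:=1+\kappa\sum_mt_m\phi_m$ is a density with $R(r)=2$.

To check (A2), fix $k\ge1$. Round $b_{m,i}$ to precision $2^{m-k}$ for $m\le k$. Round $a$ and $\alpha_1,\dots,\alpha_{2k}$ to precision $2^{-k}$. Set all other coefficients to zero. This approximates every element of $K$ uniformly within $C2^{-k/\gamma}$. The logarithm of the number of approximants is at most $C\sum_{m\le k}2^m(k-m+1)+Ck^2\le C2^k$, as required.

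Given $n\ge2$, choose $m$ with $n\le2^m<2n$, and put $Z_i:=\sum_{l=1}^n\psi_{m,i}(y_l)$. The sum $\sum_i|Z_i|$ is at least the number of cells that contain exactly one output. This number has mean $\frac n2(1-2^{-m-1})^{n-1}\ge n/4$, and changing one sample changes it by at most 2. By the bounded differences inequality, it exceeds $n/8$ with probability tending to one. Define

$$
w:=t_m^2\sum_i\operatorname{sign}(Z_i)\psi_{m,i}-t_m\phi_m ,
$$

so that $\|w\|_P\le t_m$. Since $\xi(\psi_{m,i})=Z_i/n$ and $\xi(\phi_m)=\mathcal O_p(n^{-1/2})=o_p(t_m)$, we have $\xi(w)\ge t_m^2/10$ with probability tending to one.

On this event, let $\widehat r$ be any of the minimizers in the statement, with coefficient $\widehat\alpha_m$. If $\widehat\alpha_m\le0$, orthogonality gives $\|\widehat r-r\|_P\ge\kappa t_m/\sqrt2$.

If $\widehat\alpha_m>0$, then $R(\widehat r+\delta\kappa w)\le R(\widehat r)$ for $0<\delta<\widehat\alpha_m$. The derivative of $\widehat J$ at $\widehat r$ in the direction $w$ is therefore non-negative, that is, $\langle\widehat r-r,w\rangle_P\ge\xi(w)$. Hence $\|\widehat r-r\|_P\ge t_m/10$. In both cases, $t_m\ge(2n)^{-1/(2\gamma)}$ gives the claim. ∎

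Corollary 1(b) applies to the same model and the same $r$. Thus two fixed norms that agree within a factor of four can give LS-CDE different polynomial rates.

### 4.2 Black-box Procedures

One might hope to repair LS-CDE by running it repeatedly, for example on resampled or perturbed data, and combining the results. To cover such methods, let $\mathcal G$ be finite-dimensional. A *procedure with $Q$ calls* knows $\mathcal G$ and the sample, may randomize, and has unlimited computing time. It accesses $R$ only through at most $Q$ adaptively chosen queries, each asking for one of the following:

- the value $R(g)$ at a given $g$;
- a minimizer of $F+\lambda R^2$, or of $F$ over $\{R\le T\}$, for a given differentiable convex $F:\mathcal G\to\mathbb R$ and a given $\lambda>0$ or $T>0$.

A *solver* is any rule that answers these queries correctly.

**Theorem 4** *Let $\gamma>2$, $n\ge200$, and $Q\ge1$. There is a space $\mathcal G$ of dimension $n+1$ with the following property. For every procedure with $Q$ calls, there are a norm $R$, a solver for it, and a conditional density $r$ with $R(r)\le2$ such that, with probability at least $1/2$,*

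$$
\|\widehat r-r\|_P\ge c_\gamma\min\Big\{n^{-1/(2\gamma)},\ \big(\log(2Q)\log n\big)^{-1/\gamma}\Big\}.
$$

*The norm satisfies (A1) and (A2) for all input distributions, and $A$ and $c_\gamma>0$ depend only on $\gamma$.*

The proof hides one extra direction in a known convex body, a device familiar from oracle lower bounds in convex geometry (see, e.g., [7]). Here the direction must stay hidden even after the sample is seen. The tail bound uses the $\ell_1$–$\ell_2$ splitting of Montgomery-Smith [15].

*Proof.* **The norms.** Divide $[0,1)$ into $n$ equal cells with Haar functions $\psi_i$. Let $\mathcal G$ be the span of these and the constant function $\mathbf 1$. Identify $f\in\mathbb R^n$ with $\sum_if_i\psi_i$. Put $\omega(s):=s\log(en/s)$, which increases on $[1,n]$, and

$$
K_0:=\Big\{f\in\mathbb R^n\ \Big|\ \frac1{|I|}\sum_{i\in I}|f_i|\le\omega(|I|)^{-1/\gamma}\ \text{ for all non-empty }I\subset\{1,\dots,n\}\Big\}.
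$$

Set $k:=\log(16Q)$ and
$$
t:=c_0\min\{n^{-1/(2\gamma)},\,(k\log(en))^{-1/\gamma}\},
$$
where $c_0\in(0,1/4]$ is chosen below and depends only on $\gamma$. Let $R_0$ be the gauge of $\operatorname{aco}(K_0\cup\{\mathbf 1\})$. For $v\in\{-1,1\}^n$, let $R_v$ be the gauge of $\operatorname{aco}(K_0\cup\{\mathbf 1,tv\})$, and let $r_v:=\mathbf 1+tv$. Then $r_v$ is a density, $R_v(r_v)\le2$, and $R_v$ satisfies (A1).

For $f\in K_0$ and an integer $l\ge1$, the set $\{i\mid f_i\ge l\delta\}$ is empty or has a size $s$ with $\omega(s)\le(l\delta)^{-\gamma}$. There are at most $e^{\omega(s)}$ sets of size at most $s$, so this set has at most $\exp((l\delta)^{-\gamma})$ possible values. The same holds for $-f$.

Together, these sets determine each coordinate of $f$ within $\delta$. The supremum-norm entropy of $K_0$ is thus at most $2\sum_l(l\delta)^{-\gamma}\le4\delta^{-\gamma}$. Rounding the coefficients of $\mathbf 1$ and $tv$ now gives (A2) for $R_v$, with $A$ depending only on $\gamma$.

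**Reduction of a query to a linear test.** Fix a solver for $R_0$. The dual norms satisfy $R_v^*(u)=\max\{R_0^*(u),|u(tv)|\}$. To each query, attach a point $g$ and a linear functional $u$ as follows. For an evaluation at $g$, choose $u\ne0$ with $u(g)=R_0^*(u)R_0(g)$. For a minimization with answer $g$, put $u:=-\nabla F(g)$. The necessary and sufficient optimality conditions are

$$
\begin{aligned}
&\text{penalized:}&&u(g)=R_0^*(u)R_0(g),\quad R_0^*(u)=2\lambda R_0(g);\\
&\text{constrained:}&&u(g)=T R_0^*(u),\quad R_0(g)\le T .
\end{aligned}
$$

We claim that the answer is also correct for $R_v$ whenever

$$
|u(tv)|\le R_0^*(u). \tag{7}
$$

Indeed, (7) gives $R_v^*(u)=R_0^*(u)$. If $u\ne0$, then $R_0(g)=u(g)/R_v^*(u)\le R_v(g)\le R_0(g)$, so the value and the optimality conditions are unchanged. If $u=0$, then $g=0$ in the penalized case, and $g$ is a feasible global minimizer of $F$ in the constrained case. This proves the claim.

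For $R_v$, we use a solver that returns the $R_0$-answer whenever that answer is correct.

**The tests pass.** Draw $v$ uniformly and draw the sample from $r_v$. Let $n_i$ be the number of outputs in cell $i$, and let $Z_i:=\sum_l\psi_i(y_l)$. Given the sample, the $v_i$ are independent, with means

$$
m_i=\tanh(Z_i\operatorname{artanh}t),\qquad|m_i|\le t|Z_i|\le tn_i .
$$

Each $n_i$ is binomial with parameters $(n,1/n)$, so $\mathbb Ee^{n_i}\le e^{e-1}$. By Markov's inequality, there is $C_1=C_1(\gamma)$ such that the event $\mathcal E:=\{\sum_in_i^{2\gamma}\le C_1n\}$ has probability at least $7/8$. On $\mathcal E$, Hölder's inequality gives, for $|I|=s$,

$$
\frac{\omega(s)^{1/\gamma}}s\sum_{i\in I}t|m_i|
\le t^2C_1^{1/(2\gamma)}\big(\sqrt{ns}\,\log(en/s)\big)^{1/\gamma}
\le t^2C_1^{1/(2\gamma)}(2n)^{1/\gamma}.
$$

Choose $c_0$ so that the right-hand side is at most $1/2$. Then $tm\in K_0/2$ on $\mathcal E$.

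Next, let $D:=\{f\in\mathbb R^n\mid|f|_\infty\le2,\ |f|_2\le\sqrt{2k}\}$. For $f\in D$, the average of any $s$ of the values $|f_i|$ is at most $2\min\{1,\sqrt{k/s}\}\le2(k/s)^{1/\gamma}$. Hence $tD\subset K_0/2$. By duality, the restriction of any linear functional $u$ to $\mathbb R^n$ splits as $u'+u''$ with

$$
\sup_{f\in D}u(f)=2|u'|_1+\sqrt{2k}\,|u''|_2 .
$$

We always have $|u'(v-m)|\le2|u'|_1$. Given the sample, Hoeffding's inequality shows that $|u''(v-m)|\le\sqrt{2k}\,|u''|_2$ except with probability $2e^{-k}=1/(8Q)$. Outside this exception, $|u(tv-tm)|\le R_0^*(u)/2$. On $\mathcal E$, we also have $|u(tm)|\le R_0^*(u)/2$, so (7) holds.

Run the procedure with the solver for $R_0$, and call its output $\widehat r_0$. The functionals attached to this run are determined by the sample and the internal randomness. By the union bound, with probability at least $3/4$, all of them satisfy (7). In that case, the run with the solver for $R_v$ is identical, and $\widehat r=\widehat r_0$.

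**The error.** We may assume $\|\widehat r_0\|_P<\infty$. Put $\widehat f_i:=n\langle\widehat r_0,\psi_i\rangle_P$. At least $n/2$ cells have $n_i\le1$. Given the sample and the internal randomness, the events $\widehat f_iv_i\le0$ for these cells are independent, and each has probability at least $(1-t)/2\ge1/4$.

By Hoeffding's inequality, at least $n/16$ of these events occur, except with probability $e^{-n/64}\le1/8$. Bessel's inequality then gives

$$
\|\widehat r_0-r_v\|_P^2\ge\frac1n\sum_i(\widehat f_i-tv_i)^2\ge\frac{t^2}{16}.
$$

Thus $\|\widehat r-r_v\|_P\ge t/4$ with probability at least $5/8$ on average over $v$, and hence for some $v$. ∎

In particular, $\exp(\sqrt n/\log n)$ calls do not improve on the order $n^{-1/(2\gamma)}$ in the worst case. Reaching the minimax rate for all norms requires $\log Q\gtrsim n^{\gamma/(2+\gamma)}/\log n$. For comparison, the net that defines $R_{\rm emp}$ has log-cardinality $\mathcal O(n^{\gamma/(2+\gamma)})$.

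## 5 Conclusions and Outlook

We extended the convergence theory of LS-CDE to every entropy exponent $\gamma>2$, for normed models satisfying (A1) and (A2). With a norm constraint and an equivalent norm, the method attains the rate $n^{-1/(2+\gamma)}$ for every conditional density in the model. A logarithmic factor appears when the norm is fixed for all sample sizes, although not for the Hölder spaces of Section 2.5. Without a change of norm, the error can be of order $n^{-1/(2\gamma)}$ or larger under every tuning.

We do not know whether the logarithm for fixed norms can always be removed, or whether the logarithm at $\gamma=2$ is needed. As in [20], our analysis concerns the function-space estimator. It does not cover the implemented variant with a coefficient penalty and rounded coefficients.

Theorem 4 rules out an efficient black-box method that reaches the minimax rate for all norms, but particular norms can be tractable. Section 2.5 gives an explicit construction, and fast near-optimal estimators exist for symmetric norm balls [16]. A natural next step is to determine which models have an equivalent norm that is both statistically optimal and easy to optimize over.

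## References

[1] B. Bilodeau, D.J. Foster, and D.M. Roy, "Minimax rates for conditional density estimation via empirical entropy," The Annals of Statistics, vol.51, no.2, pp.762–790, 2023.

[2] L. Birgé, "Model selection for density estimation with $\mathbb L_2$-loss," Probability Theory and Related Fields, vol.158, pp.533–574, 2014.

[3] L. Birgé and P. Massart, "Rates of convergence for minimum contrast estimators," Probability Theory and Related Fields, vol.97, pp.113–150, 1993.

[4] L. Birgé and P. Massart, "Minimum contrast estimators on sieves: Exponential bounds and rates of convergence," Bernoulli, vol.4, no.3, pp.329–375, 1998.

[5] M.Š. Birman and M.Z. Solomjak, "Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$," Mathematics of the USSR-Sbornik, vol.2, no.3, pp.295–317, 1967.

[6] S. Boucheron, G. Lugosi, and P. Massart, Concentration Inequalities, Oxford University Press, 2013.

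[7] A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász, and M. Simonovits, "Deterministic and randomized polynomial-time approximation of radii," Mathematika, vol.48, pp.63–105, 2001.

[8] D. van Dulst, "Equivalent norms and the fixed point property for nonexpansive mappings," Journal of the London Mathematical Society (2), vol.25, pp.139–144, 1982.

[9] G. Germain, "The general regularisation scheme applied to conditional density estimation," arXiv:2605.09717, 2026.

[10] M. Haas, D. Holzmüller, U. von Luxburg, and I. Steinwart, "Mind the spikes: Benign overfitting of kernels and neural networks in fixed dimension," Advances in Neural Information Processing Systems 36, 2023.

[11] Q. Han, "Set structured global empirical risk minimizers are rate optimal in general dimensions," The Annals of Statistics, vol.49, no.5, pp.2642–2671, 2021.

[12] A.N. Kolmogorov and V.M. Tikhomirov, "ε-entropy and ε-capacity of sets in function spaces," American Mathematical Society Translations (2), vol.17, pp.277–364, 1961.

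[13] G. Kur, Y. Dagan, and A. Rakhlin, "Optimality of maximum likelihood for log-concave density estimation and bounded convex regression," arXiv:1903.05315, 2019.

[14] G. Kur, E. Putterman, and A. Rakhlin, "On the variance, admissibility, and stability of empirical risk minimization," Advances in Neural Information Processing Systems 36, 2023.

[15] S.J. Montgomery-Smith, "The distribution of Rademacher sums," Proceedings of the American Mathematical Society, vol.109, no.2, pp.517–522, 1990.

[16] M. Neykov, "Fast near-optimal estimation over symmetric norm balls," arXiv:2606.01554, 2026.

[17] S.M. Nikol'skii, Approximation of Functions of Several Variables and Imbedding Theorems, Springer, 1975.

[18] A. Rakhlin, K. Sridharan, and A.B. Tsybakov, "Empirical entropy, minimax regret and minimax risk," Bernoulli, vol.23, no.2, pp.789–824, 2017.

[19] S. Shrotriya and M. Neykov, "Revisiting Le Cam's equation: Exact minimax rates over convex density classes," arXiv:2210.11436, 2022.

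[20] M. Sugiyama, I. Takeuchi, T. Suzuki, T. Kanamori, H. Hachiya, and D. Okanohara, "Least-squares conditional density estimation," IEICE Transactions on Information and Systems, vol.E93-D, no.3, pp.583–594, 2010.

[21] Y. Yang and A. Barron, "Information-theoretic determination of minimax rates of convergence," The Annals of Statistics, vol.27, no.5, pp.1564–1599, 1999.
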